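# The Exact ℓ₁ Separation of Data under Sparse Ternary Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far apart two classes remain after projection by an $m\times n$ random $\{0,\pm1\}$-matrix with $k$ nonzero entries per row, $m\le n$. Differences between data points are scaled to lie in the unit ball, and all estimates have an arbitrarily small additive error. For $k$ at least a large multiple of $(n/m)\log(en/m)$, we give a formula for the $\ell_1$ distance between any two projected convex classes. It involves only one Gaussian vector and the distribution of a single row applied to a single vector, and it holds even when sparse and Gaussian matrices give different answers. It follows from a reduction theorem for every coordinatewise Lipschitz loss and every set of Gaussian width $O(\sqrt m)$, convex or not. We then determine the sparsity needed to match Gaussian projection. If the differences have entries at most $\theta\ge n^{-1/2}$, a large multiple of
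$$\theta^2n+\frac nm\log\frac{en}{m}$$
nonzero entries per row reproduces the Gaussian $\ell_1$ nearest neighbor distances on every data set. For $m$ large and at least $\log(en/m)$, a small multiple does not.

## 1 Introduction

Random projection with sparse $\{0,\pm1\}$-matrices is a cheap way to reduce dimension before classification (Achlioptas, 2003). The paper that motivates this work, called the *source paper* below, asks how few nonzero entries per row give the best classification performance. It argues that separation of the projected data matters more than preservation of distances. It then computes the expected $\ell_1$ distance $\mathbb E|r^\top x|$ for one row $r$ and one random difference vector $x$.

A classifier, however, depends on the *smallest* distance between two classes, or between a query and a class. The minimizing pair depends on the matrix, and for large or continuous classes its distance can be far below the expectation. Our aim is to compute this minimum.

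For Gaussian matrices and convex sets, the minimum is given by the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015). Oymak & Tropp (2018) proved that its $\ell_2$ version is universal for independent entries with bounded moments, which allows a constant proportion of nonzero entries. In their Section 1.8 they showed numerically that the $\ell_1$ version is *not* universal. Lindeberg's method gives universality for general losses when $m$ is proportional to $n$ and all vectors have small entries (Korada & Montanari, 2011; Han & Shen, 2023). For very sparse matrices, there are bounds for flat vectors (Matoušek, 2008), sparse vectors (Berinde et al., 2008), general sets in $\ell_2$ (Bourgain et al., 2015) and subspaces (Beretta et al., 2026). These bounds do not identify the value of the minimum.

Our contributions are as follows.

- For $k\gg(n/m)\log(en/m)$, we reduce the minimum of any Lipschitz loss over any set of width $O(\sqrt m)$ to a Gaussian problem with an explicit shift (Theorem 1). Neither convexity, nor small entries, nor proportional dimensions are assumed.
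- For convex sets and losses, we solve this problem (Theorem 2). The result is a min-max theorem for non-Gaussian matrices that remains exact where universality fails. For bounded symmetric entries, it gives the value of the non-universal quantity of Oymak & Tropp.
- We find the order of the sparsity at which these matrices match Gaussian matrices in $\ell_1$ on every data set with a given bound on its entries (Theorem 3). The same construction shows that the sparsity assumption of Theorem 2 has the optimal order.

We borrow several ideas. Splitting a set according to its large coordinates, and making the remaining columns Gaussian, comes from Oymak & Tropp (2018). A related conditional Gaussian model appears in Wen et al. (2025). Wasserstein bounds for projected data appear in Montanari & Zhou (2022) and Bartl & Mendelson (2025). The main new step treats the fine structure of a nonconvex set, whose entropy can be too large for Lindeberg's method. We show that each small piece of the set is mapped, approximately, onto a full Euclidean ball, in the spirit of the Dvoretzky–Milman theorem.

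## 2 Problem Formulation

This section describes the matrices, the data and the quantities to be estimated. All proofs are in Appendix A.

We write $\|x\|$ for the Euclidean norm and $B$ for the unit ball of $\mathbb R^n$. In the projected space $\mathbb R^m$ we use averages:
$$|y|_q=\Big(\frac1m\sum_i|y_i|^q\Big)^{1/q},\qquad \langle u,y\rangle=\frac1m\sum_iu_iy_i .$$
The matrix $G\in\mathbb R^{m\times n}$ and the vectors $g\in\mathbb R^n$, $g'\in\mathbb R^m$ have independent standard normal entries. Throughout, $m\le n$ and $L=\log(en/m)$.

### 2.1 The distribution of sparse matrices

**Definition 1** ($k$-sparse random matrix). The matrix $R\in\mathbb R^{m\times n}$ has independent rows. Each row has a uniformly random support of size $k$, on which its entries are $\pm\sqrt{n/k}$ with independent fair signs.

Up to scaling, this is the model of the source paper. Put $p=k/n$, and let $s=mp$ be the mean number of nonzero entries per column. Let $r$ denote one row and $\mu_x$ the law of $r^\top x$.

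Theorems 1 and 2 and property P3 below also hold if $R$ has i.i.d. symmetric entries of variance one, bounded by $\sqrt{n/k}$. Our proofs cover both models.

### 2.2 The model of original data

We assume no distribution for the data. They are described by a nonempty compact set $T\subset B$ of difference vectors. For two classes $H_1,H_2$ we take $T=H_1-H_2$, and for a query $h$ we take $T=H_i-h$. The normalized Gaussian width is
$$\omega(T)=m^{-1/2}\,\mathbb E\sup_{x\in T}g^\top x .$$
We call $T$ *$\theta$-flat* if $\|x\|_\infty\le\theta$ for all $x\in T$. Binary data scaled to have diameter at most one are $n^{-1/2}$-flat.

### 2.3 The ℓ₁ distance estimation model

For a matrix $M$ and a function $\phi:\mathbb R\to\mathbb R$, define
$$d_q(M,T)=\min_{x\in T}|Mx|_q,\qquad \Lambda_\phi(y)=\frac1m\sum_i\phi(y_i).$$
We estimate $\min_{x\in T}\Lambda_\phi(Rx)$. For $\phi(t)=|t|$, this is the $\ell_1$ separation $d_1(R,T)$.

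## 3 The ℓ₁ Distance Estimation with Arbitrary Data

Given $\eta>0$, write $x=x^\sharp+x^\flat$, where $x^\sharp$ keeps the entries with $|x_j|>\eta\sqrt p$ and $x^\flat$ keeps the others. Let $F_z^{-1}$ be the quantile function of $\mu_z$, and define the deterministic vector $Q(z)\in\mathbb R^m$ by
$$Q(z)_i=m\int_{(i-1)/m}^{i/m}F_z^{-1}(t)\,dt .$$

**Theorem 1.** *For every $\varepsilon>0$ and $W\ge1$, and every sufficiently small $\eta>0$, there is $C_0$ with the following property. Let $k\ge C_0(n/m)L$, let $T\subset B$ be compact with $\omega(T)\le W$, and let $\phi$ be 1-Lipschitz. Then, with probability at least $1-\varepsilon$,*
$$\Big|\min_{x\in T}\Lambda_\phi(Rx)-\mathbb E\inf_{x\in T}\Lambda_\phi\big(Q(x^\sharp)+Gx^\flat\big)\Big|\le\varepsilon. \tag{1}$$

Thus the large entries of $x$ act only through the law of one row, and the small entries see a Gaussian matrix. For a fixed projection ratio $m/n$, the required $k$ is a constant.

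## 4 The ℓ₁ Distance Estimation with Convex Classes

For convex problems, the matrix $G$ can be removed from equation 1. For a law $\mu$ and $\rho\ge0$, let
$$\mathcal E_\phi(\mu,\rho)=\inf\big\{\mathbb E\phi(Y):\ X\sim\mu,\ \mathbb E(Y-X)^2\le\rho^2\big\},$$
and set
$$\Gamma_\phi(T)=\mathbb E\min_{x\in T}\ \mathcal E_\phi\Big(\mu_x,\frac{(g^\top x)_+}{\sqrt m}\Big). \tag{2}$$
We drop the subscript when $\phi(t)=|t|$.

### 4.1 Theoretical analysis

**Theorem 2.** *For every $\varepsilon>0$ and $W\ge1$ there is $C_0$ with the following property. Let $k\ge C_0(n/m)L$, let $T\subset B$ be compact and convex with $\omega(T)\le W$, and let $\phi$ be convex and 1-Lipschitz. Then, with probability at least $1-\varepsilon$,*
$$\Gamma_\phi(T)-\varepsilon\le\min_{x\in T}\Lambda_\phi(Rx)\le\Gamma_\phi(T)+\varepsilon. \tag{3}$$
*The lower bound does not need convexity of $T$. For the $\ell_1$ distance, two further properties hold.*

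**(P1)** *If $\rho\ge\|x\|$, then $\mathcal E(\mu_x,\rho)=0$. Otherwise*
$$\mathcal E(\mu_x,\rho)=\mathbb E\big(|r^\top x|-\lambda\big)_+,\quad\text{where }\lambda\ge0\text{ solves }\ \mathbb E\min(|r^\top x|,\lambda)^2=\rho^2 .$$

**(P2)** *Equation 3 holds with no bound on $\omega(T)$, and with $C_0$ depending only on $\varepsilon$.*

At $\rho=0$, P1 gives the single-pair expectation $\mathbb E|r^\top x|$ studied in the source paper. The size of the classes enters by soft thresholding $r^\top x$.

### 4.2 Numerical analysis

Let $x_0$ have $d$ nonzero entries $\pm d^{-1/2}$, as for the difference of two binary vectors. Let $T$ be the ball of radius $\rho\sqrt{m/n}$ around $x_0$, rescaled by $1-o(1)$ to lie in $B$. Suppose that $n/m\to\infty$, $s/L\to\infty$, $k/n\to0$ and $dk/n\to1$.

Then $T$ has vanishing diameter and $\omega(T)\to\rho$. Also $r^\top x_0$ converges in law to a sum $X$ of a Poisson(1) number of signs. For $\rho\le0.73$, Theorem 2 gives, in probability,
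$$d_1(R,T)\to\mathbb E|X|-\rho\sqrt{\mathbb P(X\ne0)}\approx0.674-0.731\rho .$$
At $\rho=0$ and $\rho=1/2$, the limits are about $0.674$ and $0.308$. The corresponding Gaussian values are about $0.798$ and $0.337$.

## 5 The Optimal Sparsity for Classification

### 5.1 Theoretical analysis

**Theorem 3.** *Let $n^{-1/2}\le\theta\le1$ and $k_*=\theta^2n+(n/m)L$.*

**(P3)** *For every $\varepsilon>0$ there is $C_0$ such that, if $k\ge C_0k_*$, then for every compact $\theta$-flat $T\subset B$ and $q\in\{1,2\}$,*
$$\mathbb P\big(|d_q(R,T)-\mathbb E\,d_q(G,T)|>\varepsilon\big)\le\varepsilon .$$

**(P4)** *There are absolute constants $c,m_0>0$ such that, if $m\ge\max(m_0,L)$ and $k\le ck_*$, then some compact convex $\theta$-flat $T\subset B$ satisfies*
$$\mathbb E\,d_1(R,T)\le\mathbb E\,d_1(G,T)-c .$$
*If $k\le c(n/m)L$, then $T$ can be chosen to satisfy $\mathbb E\,d_1(R,T)\le\Gamma(T)-c$ as well.*

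Hence, for small fixed $\varepsilon$ and whenever $C_0k_*\le n$, the least sparsity that matches Gaussian projection in $\ell_1$ on all $\theta$-flat sets has order $k_*$. Property P3 places no restriction on the size, width or shape of $T$. When $m$ is proportional to $n$, it is within reach of the usual Lindeberg method. Its new content is the sharp dependence on $n/m$.

### 5.2 Nearest neighbor classification

Let $H_1,H_2$ be compact training sets of any size. Suppose that for each query $h$, the sets $H_i-h$ are $\theta$-flat and lie in $B$. Put
$$\Delta(h)=\mathbb E\,d_q(G,H_1-h)-\mathbb E\,d_q(G,H_2-h).$$
Let $k\ge C_0k_*$. By P3 and Gaussian concentration, if $|\Delta(h)|>2\varepsilon$, the sparse and Gaussian nearest neighbor rules agree at $h$ with probability at least $1-4\varepsilon$. Their expected test errors therefore differ by at most $4\varepsilon+\mathbb P(|\Delta(h)|\le2\varepsilon)$.

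The source paper recommends at most about twenty nonzero entries per row once $m$ is at least of order $\sqrt n$. By P4, this cannot hold uniformly over data sets, since $m=\sqrt n$ requires $k$ of order at least $\sqrt n\log n$.

Its experiments reach their best accuracy with $k\le30$ at ratios $m/n=50\%$ and $10\%$, but mostly not at $1\%$. At these ratios $(n/m)L$ is about $3.4$, $33$ and $561$. This agreement is only qualitative, because our constants are unspecified and P4 concerns the worst case.

## 6 Conclusion

Once a sparse ternary matrix has a large multiple of $\log(en/m)$ nonzero entries per column on average, the $\ell_1$ separation of convex classes is given by equation 2. If also $k\gg\theta^2n$, the separation of every $\theta$-flat data set is the Gaussian one. Both conditions have the optimal order for the matrices of Definition 1. Our errors are additive, and we have not determined the best dependence of the constants on $\varepsilon$.

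## A Appendix

### A.1 Conventions and tools

For the positive results, fix $\varepsilon\in(0,1)$, $W\ge1$ and a small $\eta\le\varepsilon$. Consider any sequence of instances with $s/L\to\infty$. Then $m,k\to\infty$, since both are at least $s$. It suffices to prove each estimate with error $C\varepsilon$ and with probability tending to one (*whp*). Here $C$ denotes absolute constants. The terms $o(1)$ and the word "eventually" are uniform over the sets, shifts and losses involved.

We assume $\phi(0)=0$, write $\Lambda=\Lambda_\phi$, and put $\vartheta=\eta\sqrt p$. Let $\mathbb B=\{e\in\mathbb R^m:|e|_2\le1\}$. Let $\hat y$ be the empirical law of the entries of $y$, and $\mathcal W_1$ the Wasserstein distance.

We use symmetrization and contraction (Ledoux & Talagrand, 1991, Chapters 4 and 6) and the following results.

**(T1) Gaussian concentration.** An $a$-Lipschitz function $f$ of a standard normal vector satisfies $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\lambda^2a^2/2$. Consequently, for $e^{o(m)}$ functions that are $m^{-1/2}$-Lipschitz, the minimum and the expectation commute up to $o(1)$.

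**(T2) Talagrand's inequality** (Klein & Rio, 2005). Let $Z=\sup_f\sum_lf_l(X_l)$ over a separable class. Suppose the $X_l$ are independent, each summand is centered and bounded by $b$, and each sum has variance at most $\sigma^2$. Then
$$\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp\big(-t^2/(2\sigma^2+4b\,\mathbb EZ+3bt)\big).$$

**(T3) Kolmogorov's exponential bounds** (Bernstein's inequality and Ledoux & Talagrand, 1991, Lemma 8.1). For $\delta>0$ there are $K,\kappa>0$ as follows. If $\xi$ has variance one and is a sum of independent centered terms bounded by $b$, then
$$e^{-(1+\delta)t^2/2}\le\mathbb P(\xi>t)\le e^{-(1-\delta)t^2/2}\qquad\text{for }K\le t\le\kappa/b .$$

**(T4) Majorizing measure theorem** (Talagrand, 2005). A compact $V\subset\mathbb R^n$ has partitions $\mathcal P_j$, $j\ge0$, with at most $2^{2^j}$ cells, such that for all $v\in V$,
$$\sum_j2^{j/2}\operatorname{diam}\mathcal P_j(v)\le C\sqrt m\,\omega(V).$$
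Here $\mathcal P_j(v)$ is the cell containing $v$.

**(T5) Gaussian min-max theorem** (Gordon, 1988; Thrampoulidis et al., 2015). For compact $V,U$ and continuous $\psi$, let
$$X=\min_{v\in V}\max_{u\in U}\,[u^\top Gv+\psi(u)],\qquad X'=\min_{v\in V}\max_{u\in U}\,[\|v\|u^\top g'-\|u\|g^\top v+\psi(u)].$$
Then $\mathbb P(X<t)\le2\mathbb P(X'\le t)$. If $V,U$ are convex and $\psi$ is concave, then also $\mathbb P(X>t)\le2\mathbb P(X'\ge t)$.

We also use two elementary facts. First, for $1\le t\le n$, the set $\Sigma_t$ of vectors in $B$ with at most $t$ nonzero entries satisfies
$$\omega(\Sigma_t)\le C\sqrt{t\log(en/t)/m}. \tag{4}$$
Second, for each $\delta>0$ there is a finite family $\mathcal F$ of 1-Lipschitz functions such that
$$\mathcal W_1(\mu,\nu)\le\delta+2\max_{f\in\mathcal F}\Big|\int f\,d(\mu-\nu)\Big| \tag{5}$$
whenever $\mu$ has second moment at most 2. To obtain $\mathcal F$, take a fine net of the test functions vanishing at 0 on a large interval $[-K,K]$, extend them by constants, and add $(|t|-K)_+$.

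### A.2 Proof of Theorem 1

We first replace $R$ by a matrix with independent entries.

**Lemma 1.** *Fix $\lambda\in(0,1]$. Let $M$ have i.i.d. rows with $|M_{ij}|\le p^{-1/2}$ and $\mathbb EM_{ij}^2\le\lambda$. Suppose its signs are independent and fair given the magnitudes. For $T\subset B$ and 1-Lipschitz $f$,*
$$\mathbb E\sup_{x\in T}|\Lambda_f(Mx)-\mathbb E\Lambda_f(Mx)|\le C\sqrt\lambda\,\omega(T)+o(1).$$

*Proof.* Symmetrization and contraction bound the left side by $Cm^{-1}\mathbb E\sup_x|\sum_{ij}M_{ij}x_j|$. Replacing the signs by Gaussian variables bounds this by
$$Cm^{-1}\,\mathbb E\sup_x\Big|\sum_j\sigma_jg_jx_j\Big|,\qquad\sigma_j^2=\sum_iM_{ij}^2 .$$
By contraction, the coordinates with $\sigma_j^2\le2\lambda m$ contribute at most $C\sqrt\lambda(\omega(T)+m^{-1/2})$.

The variable $p\sigma_j^2$ is a sum of independent $[0,1]$-valued terms, with mean at most $\lambda s$. The Chernoff and Cauchy–Schwarz inequalities give $\mathbb E\sigma_j^2\mathbf 1\{\sigma_j^2>2\lambda m\}\le Cme^{-\lambda s/6}$. So the other coordinates contribute at most $C((n/m)e^{-\lambda s/6})^{1/2}=o(1)$. ∎

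Generate $R$ from i.i.d. uniform labels in $[0,1]$ by keeping the $k$ smallest labels in each row. Let $A$ keep instead the labels below $p$, with the same signs and scaling. Then $A$ has i.i.d. symmetric entries of variance one, bounded by $p^{-1/2}$. If $R$ already has i.i.d. entries, take $A=R$.

The expected number of differences in a row is at most $\sqrt k$, so $\mathbb E(R-A)_{ij}^2\le k^{-1/2}$. Apply Lemma 1 to $R-A$ with $\lambda$ arbitrarily small. For every $T\subset B$ of bounded width $\omega(T)$, we get
$$\mathbb E\sup_{x\in T}|(R-A)x|_1=o(1). \tag{6}$$

Next we show that a small set, convex or not, is mapped approximately onto a ball.

**Lemma 2.** *There are $C_1,c_1>0$, depending only on $\varepsilon$ and $W$, such that the following holds eventually. Let $S$ be compact, with $0\in S\subset\rho B$, $\rho\le1$ and $\omega(S)\le W$.*

*(a) Except with probability $\exp(C_1m-c_1m/\rho^2)$, the sets $GS$ and $\omega(S)\mathbb B$ are within Hausdorff distance $\varepsilon$ in $|\cdot|_1$.*

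*(b) If $S$ is $2\vartheta$-flat, the same holds for $AS$, with $\rho^2+\eta$ in place of $\rho^2$.*

*Proof.* We prove (b). For (a), the first step is an identity and T1 replaces T2.

Put $f_S(u)=\max_{v\in S}\langle u,Av\rangle$. Fix a small $\gamma=\gamma(\varepsilon,W)$ with $1/\gamma$ an even integer. Let $\mathcal N$ consist of the $\gamma^{-m}$ vectors in $[-1,1]^m$ whose entries are odd multiples of $\gamma$.

**Step 1: the mean.** For $u\in\mathcal N$, the vector $\xi=A^\top u/\|u\|$ has i.i.d. symmetric entries of variance one. Each is a sum of independent terms bounded by $1/(\gamma\sqrt s)=o(L^{-1/2})$. Couple $\xi_j$ with $g_j$ by quantiles, so that $\xi_j$ is almost surely an odd function of $g_j$.

For fixed $\delta,K>0$, we eventually have
$$|\xi_j-g_j|\le\delta(1+|g_j|)\quad\text{whenever }|g_j|\le K\sqrt L .$$
This follows from the central limit theorem when $|g_j|$ is at most a large constant, and from T3 in the rest of the range.

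Condition on the $|g_j|$ and apply contraction. These coordinates contribute at most $C\delta W\sqrt m$ to $\mathbb E\sup_{v\in S}\pm(\xi-g)^\top v$. Since $\mathbb E\xi_j^4\le4$, the remaining coordinates contribute at most $C(ne^{-K^2L/4})^{1/2}$, which is below $\delta\sqrt m$ for large $K$. Letting $\delta\to0$ gives
$$\mathbb Ef_S(u)=\omega(S)|u|_2+o(1).$$

**Step 2: uniformity.** Apply T2 to $mf_S(u)=\max_v\sum_{ij}u_iv_jA_{ij}$, with $b=2\eta$ and $\sigma^2=m\rho^2$. Take a union bound over $\mathcal N$. With a failure probability of the stated form, $|f_S(u)-\omega(S)|u|_2|\le\gamma$ on $\mathcal N$.

The function $f_S$ is nonnegative and sublinear. Its maximum $f^*$ on the cube therefore satisfies $f^*\le W+\gamma+\gamma f^*$. It follows that
$$\big|f_S(u)-\omega(S)|u|_2\big|\le\gamma'\|u\|_\infty\quad\text{for all }u\in\mathbb R^m,\qquad\gamma'=5W\gamma. \tag{7}$$
By duality, every point of $AS$ is within $\gamma'$ of $\omega(S)\mathbb B$ in $|\cdot|_1$.

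**Step 3: filling the ball.** Adding one point of $S$ to a set containing $0$ raises $\omega$ by at most $m^{-1/2}$. So we can fix $O(W/\gamma)$ compact subsets of $S$, each containing $0$, whose widths are $\gamma'$-dense in $[0,\omega(S)]$. After increasing $C_1$, we may assume equation 7 for all of them.

Let $e\in\omega(S)\mathbb B$. Clip its entries at $K=2W^2/\varepsilon$ to obtain $e'$, so that $|e-e'|_1\le\varepsilon/2$. Choose one of the subsets, $S'$, whose width $\omega'$ is within $\gamma'$ of $|e'|_2$.

By equation 7, there are $v\in S'$ and $e''\in\omega'\mathbb B$ with
$$\langle e',Av\rangle\ge\omega'|e'|_2-K\gamma',\qquad|Av-e''|_1\le\gamma' .$$
Hence $\langle e',e''\rangle\ge\omega'|e'|_2-2K\gamma'$, which gives $|e'-e''|_2^2\le\gamma'^2+4K\gamma'$. For small $\gamma$, we conclude that $|Av-e|_1\le\varepsilon$. ∎

For $V\subset B$, define $\Theta_V(y)=\mathbb E\inf_{v\in V}\Lambda(y+Gv)$. This function is invariant under permutations of $y$ and is 1-Lipschitz in $|\cdot|_1$.

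**Lemma 3.** *Let $\eta$ be small enough in terms of $\varepsilon$ and $W$. Eventually, for every $y\in\mathbb R^m$ and every compact $\vartheta$-flat $V\subset B$ with $\omega(V)\le W$,*
$$\mathbb P\Big(\big|\min_{v\in V}\Lambda(y+Av)-\Theta_V(y)\big|>C\varepsilon\Big)\le4e^{-\varepsilon^2m}.$$

*Proof.* **Step 1: reduction to $e^{O(m)}$ points.** Choose $\alpha\in(0,1]$ with $c_1/(2\alpha^2)\ge C_1+3$. Choose an integer $J\ge CW/\alpha$, and $j_0$ with $m\le2^{j_0}<2m$.

By T4, each $v\in V$ lies in a cell of some level $j\in[j_0,j_0+J)$ whose diameter is at most $\rho_j=\alpha\sqrt{m2^{-j}}$. The closures $V_a$ of these cells cover $V$. Fix a point $v_a$ in each.

Take $\eta\le\alpha^22^{-J}$, so that $\eta\le\rho_j^2$ at all these levels. For $M=A$ or $M=G$, the conclusion of Lemma 2 holds for all the sets $V_a-v_a$, except with probability
$$\sum_j2^{2^j}\exp\big(C_1m-c_12^j/(2\alpha^2)\big)\le2e^{-2m}.$$

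Take an $\varepsilon$-net of each $\omega(V_a)\mathbb B$ with at most $(1+2W/\varepsilon)^m$ points $e$. Enumerate the pairs $(y+e,v_a)$ as $(y^b,v^b)$. There are at most $e^{\beta\varepsilon m}$ of them, for some $\beta=\beta(\varepsilon,W)\ge1$. On the event above,
$$\Big|\min_{v\in V}\Lambda(y+Mv)-F(M)\Big|\le2\varepsilon,\qquad F(M):=\min_b\Lambda(y^b+Mv^b). \tag{8}$$
Both minima are $m^{-1/2}$-Lipschitz in $M$. So T1 gives $|\mathbb EF(G)-\Theta_V(y)|\le3\varepsilon$ eventually.

**Step 2: Lindeberg comparison.** Let $\tilde\phi$ be the convolution of $\phi$ with the $N(0,\varepsilon^2)$ density, and put
$$H(M)=\log\sum_b\exp\big(-\beta m\Lambda_{\tilde\phi}(y^b+Mv^b)\big),\qquad\Psi=e^{\pm\varepsilon H/\beta}.$$
Then $|F+H/(\beta m)|\le2\varepsilon$.

Write $[\,\cdot\,]$ for the average over $b$ with weights proportional to the summands. Write $C_*$ for constants depending only on $\varepsilon$ and $W$. Each derivative in $M_{ij}$ produces a factor $v_j^b$. By Hölder's inequality, $|\partial_{ij}^lH|\le C_*[\,|v_j|^l\,]$ for $1\le l\le4$. Therefore
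$$|\partial_{ij}^4\Psi|\le C_*\vartheta^2[v_j^2]\,\Psi .$$
Changing $M_{ij}$ by $t$ changes $[v_j^2]\Psi$ by a factor of at most $e^{3\beta\vartheta|t|}$.

Let $M^\tau$ have independent entries, each Gaussian with probability $\tau$ and distributed as $A_{ij}$ otherwise. The derivative of $\mathbb E\Psi(M^\tau)$ in $\tau$ is the sum, over $(i,j)$, of the effect of switching the law of that entry. The two laws have the same first three moments and have fourth moments at most $3/p$. Also $\vartheta|A_{ij}|\le1$ and $\vartheta\le1$.

Expand $\Psi$ to third order at $M_{ij}=0$. Use the multiplicative bound to control the remainder, and use it again to restore the entry. This gives
$$\Big|\frac d{d\tau}\mathbb E\Psi(M^\tau)\Big|\le C_*\frac{\vartheta^2}p\sum_{ij}\mathbb E\big([v_j^2]\Psi\big)(M^\tau)\le C_*\eta^2m\,\mathbb E\Psi(M^\tau).$$
Take $C_*\eta^2\le\varepsilon^2$, integrate over $\tau$, and apply T1 to $F(G)$. We obtain
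$$\log\mathbb E\exp\big(\pm\varepsilon m(F(A)-\mathbb EF(G))\big)\le C\varepsilon^2m .$$
Markov's inequality and equation 8 finish the proof. ∎

**Completion of the proof.** Put $t=\vartheta^{-2}=m/(\eta^2s)$, so that $x^\sharp\in\Sigma_t$. Since $s/L\to\infty$,
$$t\log(en/t)=\frac m{\eta^2s}\big(L+\log(\eta^2s)\big)=o(m).$$
Thus $\omega(\Sigma_t)=o(1)$ by equation 4. Lemma 1 and equations 5 and 6 show that, whp,
$$\sup_{z\in\Sigma_t}\mathcal W_1(\widehat{Az},\mu_z)=o(1). \tag{9}$$
On this event $|Az|_1\le2$ on $\Sigma_t$. By Jensen's inequality, the increasing rearrangement of $Az$ is within $o(1)$ of $Q(z)$ in $|\cdot|_1$.

Round the entries of $x^\sharp$ toward zero to multiples of $\varepsilon\vartheta$, and call the result $z(x)$. It has the same support as $x^\sharp$, and $x^\sharp-z(x)\in\varepsilon\Sigma_t$. By a volume count, $z(x)$ takes at most $(Cn/(\varepsilon t))^t=e^{o(m)}$ values.

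Let $T_z=\{x\in T:z(x)=z\}$, and let $V_z$ be the closure of $\{x^\flat:x\in T_z\}$. On $T_z$ the map $x\mapsto x^\flat$ is a fixed coordinate projection, so $\omega(V_z)\le W$.

The vector $Az$ and the restriction of $A$ to $V_z$ use disjoint sets of columns. We may therefore apply Lemma 3 conditionally, with $y=Az$, and take a union bound over $z$. Together with equations 6 and 9, this gives, whp,
$$\Big|\min_{x\in T}\Lambda(Rx)-\min_z\Theta_{V_z}(Q(z))\Big|\le C\varepsilon. \tag{10}$$
By T1, the minimum over $z$ can be moved inside the expectation at a cost of $o(1)$. Finally, for $x\in T_z$,
$$|Q(z)-Q(x^\sharp)|_1\le\mathcal W_1(\mu_z,\mu_{x^\sharp})\le\|z-x^\sharp\|\le\varepsilon .$$
This proves equation 1. ∎

### A.3 Proof of Theorem 2

**Proof of equation 3.** The function $\mathcal E_\phi(\mu,\rho)$ is nonincreasing and 1-Lipschitz in $\rho$. It is also 1-Lipschitz in $\mu$ for $\mathcal W_1$, because the perturbation $Y-X$ can be carried along a coupling. By Jensen's inequality and minimax duality, for $\rho\ge0$,
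$$\mathcal E_\phi(\hat y,\rho)=\min_{|e|_2\le\rho}\Lambda(y+e)=\max_u\big[\langle u,y\rangle-\rho|u|_2-\Lambda_{\phi^*}(u)\big]. \tag{11}$$
Here the convex conjugate $\phi^*$ has its domain in $[-1,1]$.

We first assume that $\phi$ is affine on each side of a bounded interval. Then $\phi^*$ is continuous on a compact domain. Fix $z$ and set
$$a(v)=\max_u\Big[\big\langle u,Q(z)+\|v\|g'\big\rangle-\frac{g^\top v}{\sqrt m}|u|_2-\Lambda_{\phi^*}(u)\Big].$$
By T5 and T1, $\Theta_{V_z}(Q(z))\ge\mathbb E\min_{V_z}a-o(1)$. If $T$ is convex, then so is $V_z$, since $T_z$ is the intersection of $T$ with a product of intervals. In that case equality holds up to $o(1)$.

Replace $g^\top v$ by its positive part. This can only lower $a(v)$, and we claim that it lowers the expected minimum by at most $\varepsilon+o(1)$.

To see this, fix $O(1/\varepsilon)$ points of $V_z$ whose norms are $\varepsilon$-dense among the norms in $V_z$. If $g^\top v<0$, the new value at $v$ is $\Lambda(Q(z)+\|v\|g')$. For the fixed point $v'$ of nearest norm, $a(v')$ exceeds this by at most $\varepsilon|g'|_1+|g^\top v'|/\sqrt m$. The claim follows.

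By equation 11, we now have
$$\Theta_{V_z}(Q(z))\ge\mathbb E\min_{v\in V_z}\mathcal E_\phi\Big(\nu_{\|v\|},\frac{(g^\top v)_+}{\sqrt m}\Big)-C\varepsilon, \tag{12}$$
where $\nu_b$ is the empirical law of $Q(z)+bg'$. For convex $T$, the two sides differ by at most $C\varepsilon$. The errors are uniform in $\phi$, so dominated convergence removes the extra assumption on $\phi$.

We next replace $\nu_{\|x^\flat\|}$ by $\mu_x$. Equation 9 and the sentence after it imply $\mathcal W_1(\widehat{Q(z)},\mu_z)=o(1)$. Equation 5, T1 and a finite net of values of $b$ then give
$$\mathbb E\sup_{0\le b\le1}\mathcal W_1\big(\nu_b,\mu_z*N(0,b^2)\big)=o(1).$$
For $x\in T_z$, the variables $(Az)_1$ and $(Ax^\flat)_1$ are independent. The second is a sum of independent centered terms bounded by $\eta$. By the $L_1$ Berry–Esseen theorem, its law is within $C\eta$ of $N(0,\|x^\flat\|^2)$ in $\mathcal W_1$. Using equation 6 for single vectors, we get
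$$\mathcal W_1\big(\mu_z*N(0,\|x^\flat\|^2),\mu_x\big)\le C\varepsilon .$$

Also $\mathbb E\sup_x|g^\top x^\sharp|/\sqrt m\le\omega(\Sigma_t)=o(1)$. So the expectation in equation 12 is within $C\varepsilon$ of
$$\mathbb E\inf_{x\in T_z}\mathcal E_\phi\big(\mu_x,(g^\top x)_+/\sqrt m\big).$$
By T1, the minimum of these quantities over $z$ is $\Gamma_\phi(T)+o(1)$. Equation 10 completes the proof.

**Proof of P1.** If $\rho\ge\|x\|$, take $Y=0$. The case $\rho=0$ is immediate. Otherwise $\lambda>0$, and for all real $X,Y$,
$$|Y|+\frac{(Y-X)^2}{2\lambda}\ge(|X|-\lambda)_++\frac{\min(|X|,\lambda)^2}{2\lambda},$$
with equality at $Y=\operatorname{sign}(X)(|X|-\lambda)_+$. Taking expectations proves the formula.

**Proof of P2.** If $\omega(T)\ge2$, then P1 and T1 give
$$\Gamma(T)\le\mathbb P\big(\max_{x\in T}g^\top x<\sqrt m\big)=o(1).$$
The lower bound is then trivial. If $T$ is convex, shrink it toward one of its points to obtain $T'\subset T$ with $\omega(T')=2$. Equation 3 gives $d_1(R,T)\le d_1(R,T')\le\varepsilon+o(1)$ whp. ∎

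### A.4 Proof of Theorem 3

To remove the width assumption for nonconvex sets, we need a converse to Gordon's bound.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $W_0$ such that, for large $m$, every compact $T\subset B$ with $\omega(T)\ge W_0$ satisfies $\mathbb E\,d_1(G,T)\le C\varepsilon$.*

*Proof.* By T1, it suffices to prove $d_1(G,T)\le C\varepsilon$ whp. Fix $\rho$ so small that the failure probability in Lemma 2(a), with $W=3$, tends to zero. Let $P$ be a maximal $\rho$-separated subset of $T$. We choose a large $b=b(\varepsilon)$ below and set $W_0=\sqrt{2b}+3$.

**Case 1: $|P|\le e^{bm}$.** By T1,
$$\omega(T)\le\max_{x_0\in P}\omega\big(T\cap(x_0+\rho B)\big)+\sqrt{2b}.$$
So for some $x_0\in P$ there is a finite set $S\subset(T-x_0)\cap\rho B$, containing $0$, with $2\le\omega(S)\le3$. Whp $-Gx_0\in2\mathbb B$, and Lemma 2(a) gives $d_1(G,T)\le\varepsilon$.

**Case 2: $|P|>e^{bm}$.** Fix a small $\gamma\le\min(\varepsilon,1/4)$. Let $N(\tau)$ be the largest number of points of $P$ in a ball of radius $\tau$. Then $N(1)=|P|$ and $N(\rho/3)=1$. By pigeonhole, some $\tau\in[\rho/3,1]$ satisfies
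$$N(\tau)\ge e^{bm/J}N',\qquad N'=N\big(\tau\sqrt{1-\gamma^2}\big),$$
where $J$ depends only on $\rho$ and $\gamma$.

Write the points in a ball attaining $N(\tau)$ as $x_0+v$, with $\|x_0\|\le2$ and $\|v\|\le\tau$. For any unit vector $u$, the cap $\{v\in\tau B:u^\top v\ge\gamma\tau\}$ lies in a ball of radius $\tau\sqrt{1-\gamma^2}$. It therefore contains at most $N'$ of these vectors.

Let $u_0$ be a unit vector with $x_0=\|x_0\|u_0$. Discard the vectors with $\|v\|\le\tau\sqrt{1-\gamma^2}$ and those in the caps around $\pm u_0$. Select vectors greedily from the rest, each time discarding the caps around $\pm v/\|v\|$. This selects at least $(e^{bm/J}-3)/2$ vectors. Their projections $v_a$ orthogonal to $u_0$ have norms in $[\rho/6,1]$ and pairwise correlations at most $2\gamma$ in absolute value.

Condition on $Gu_0$ with $|Gu_0|_2\le3/2$, and let $E_a=\{|Gx_0+Gv_a|_2\le\varepsilon\}$. The formulas for the Gaussian densities give
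$$\mathbb P(E_a)\ge e^{-C_2m},\qquad\mathbb P(E_a\cap E_{a'})\le e^{C_2\gamma m}\,\mathbb P(E_a)\mathbb P(E_{a'})\quad(a\ne a'),$$
where $C_2$ depends only on $\rho$ and $\varepsilon$. Choose $\gamma$ with $C_2\gamma\le\varepsilon^2$. Then choose $b$ so that at least $e^{C_2m}$ vectors are selected.

The second moment method for $\sum_a\mathbf 1_{E_a}/\mathbb P(E_a)$ gives $\mathbb P(\bigcup_aE_a)\ge e^{-\varepsilon^2m}/2$. By T1, $\min_a|Gx_0+Gv_a|_2\le C\varepsilon$ whp. Restoring the components along $u_0$ costs at most $3\gamma/2$. ∎

**Proof of P3.** Let $\phi$ be 1-Lipschitz with $0\le\phi(t)\le|t|$, and apply Theorem 1 with $W=W_0+1$. For large $C_0$ we have $\theta\le\eta\sqrt p$, so $x^\sharp=0$ on $T$.

If $\omega(T)\le W$, equation 1 compares $\min_T\Lambda(Rx)$ directly with $\mathbb E\min_T\Lambda(Gx)$. Otherwise choose a finite $T'\subset T$ with $W_0\le\omega(T')\le W$. Lemma 4 and Theorem 1, applied to $T'$, show that both quantities lie in $[0,C\varepsilon]$ with probability at least $1-\varepsilon$. This settles $q=1$.

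For $q=2$, let $\phi_K(t)=t^2-(|t|-K)_+^2$. The preceding comparison applies to $\phi_K/(2K)$.

For $M\in\{R,G\}$, let $x^*$ minimize $\sum_l\phi_K((Mx)_l)$ over $T$, and let $x^{(i)}$ minimize the sum without row $i$. Comparing the two sums shows that $|(Mx^*)_i|\le|(Mx^{(i)})_i|$. Since $x^{(i)}$ is independent of row $i$, we have $\mathbb E(Mx^{(i)})_i^4\le3+\theta^2/p\le4$.

Hence the nonnegative variable $d_2(M,T)^2-\min_T\Lambda_{\phi_K}(Mx)$ has mean at most $4/K^2$. Choose $K$ large and then $C_0$ large, and apply T1 to $d_2(G,T)$. ∎

**Proof of P4.** If $k\le ck_*$, then $k\le2c\theta^2n$ or $s\le2cL$.

In the first case, let $x$ have $d=\lceil\theta^{-2}\rceil$ nonzero entries, all equal to $d^{-1/2}$. Then
$$\mathbb E|r^\top x|\le\mathbb P(r^\top x\ne0)^{1/2}\le\sqrt{dk/n}\le2\sqrt c,$$
while the Gaussian value is $\sqrt{2/\pi}$. So $T=\{x\}$ works.

Now let $s\le2cL$. We use sets $x_0+V$ with $V$ convex and $V\subset\delta B$, where $\|x_0\|,\delta\le1$. Symmetrization, contraction and the bound $\mathcal E(\mu_x,\rho)\ge\mathbb E|r^\top x|-\rho$ show that both $\mathbb E\,d_1(G,x_0+V)$ and $\Gamma(x_0+V)$ are at least
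$$\min\big(\mathbb E|r^\top x_0|,\ \sqrt{2/\pi}\,\|x_0\|\big)-\delta-2\omega(V)-Cm^{-1/2}. \tag{13}$$
Fix a large absolute constant $K$.

**Case 1: $s\le1/K$.** Let all entries of $x_0$ equal $n^{-1/2}$. Let $V$ be the convex hull of the vectors with at most $mk=sn$ nonzero entries, $\|v\|_\infty\le n^{-1/2}$ and $\|v\|\le10\sqrt{m/n}$. Then $\delta\le10\sqrt s$, and equation 4 gives $\omega(V)\le C\sqrt{s\log(e/s)}$.

Since $\mathbb E(r^\top x_0)^4\le3$, we have $\mathbb E|r^\top x_0|\ge1/\sqrt3$. So the bound in equation 13 exceeds $1/2$ for large $K$ and $m_0$.

Put $y=Rx_0$. If column $j$ has its only nonzero entry in row $i$, set $v_j=-y_iR_{ij}/n$. Set all other entries of $v$ to zero. Then $\|v\|_\infty\le n^{-1/2}$ and $\mathbb E\|v\|^2\le m/n$, so $v\in V$ with probability at least $0.99$.

The entry $(R(x_0+v))_i$ equals $y_i$ times the fraction of the support of row $i$ that is shared with other rows. This fraction is independent of $y_i$ and has mean at most $s$. Using the zero vector when $v\notin V$, we obtain $\mathbb E\,d_1(R,x_0+V)\le s+0.1$. By homogeneity, the $n^{-1/2}$-flat set $T=(x_0+V)/2$ works.

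**Case 2: $1/K<s\le2cL$.** In this case limits are taken as $c\to0$ with $K$ fixed. They are uniform in the other parameters. We have $L\to\infty$, hence $n/m\to\infty$ and $k=sn/m\to\infty$. Also $p\le2c$, because $L\le m$.

Let $x_0$ equal $n^{-1/2}$ on the first $\lceil n/2\rceil$ coordinates and zero on the other $N=\lfloor n/2\rfloor$. Put $y=Rx_0$ and $b=\sqrt{2/\pi}\,\|x_0\|$. By the central limit theorem, $\mathbb E|y_i|=b+o(1)$.

Let $u_i$ be the sign of $y_i$, with ties broken at random. On the last $N$ columns, the matrix $R'_{ij}=u_iR_{ij}$ has the same law as $R$.

Put $a=\lceil Ks\rceil$, so that $a\le2Ks\le m$. Call a column of $R'$ *aligned* if it has exactly $a$ nonzero entries, all positive. This has probability
$$\pi_0=\binom ma\Big(\frac p2\Big)^a(1-p)^{m-a}\ge\Big(\frac s{2a}\Big)^ae^{-2s}\ge(8K)^{-a}\ge e^{-L/4}.$$
Let $t=N\pi_0$, and let $Y_i$ count the aligned columns that meet row $i$. Then $\mathbb EY_i=ta/m\to\infty$.

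Consider two given columns in one row. The probability that both entries are nonzero, or both zero, is at most the product of the marginals. For a mixed pattern, it is $n/(n-1)$ times that product. Two aligned columns have at most $2a$ mixed rows, so
$$\mathbb EY_i^2\le\mathbb EY_i+\Big(\frac n{n-1}\Big)^{2a}(\mathbb EY_i)^2=(1+o(1))(\mathbb EY_i)^2. \tag{14}$$
In particular, the number $\sum_iY_i/a$ of aligned columns is at most $2t$ with probability $1-o(1)$.

Set $\kappa=b\sqrt{sm}/(ta)$. Let $V$ be the convex hull of the vectors $-\kappa\mathbf 1_I$, where $I$ is a set of at most $2t$ of the last $N$ coordinates.

Since $\kappa\le\sqrt m/t$ and $t\ge(n/3)(m/en)^{1/4}$, we have $\kappa\le n^{-1/2}$ and $\delta=\kappa\sqrt{2t}=o(1)$. So $T=x_0+V$ is $n^{-1/2}$-flat. By equation 4,
$$\omega(V)\le\frac{C\sqrt{s\log(e/\pi_0)}}a\le C\sqrt{\frac{\log(8K)}K}.$$
For large $K$ and $m_0$ and small $c$, the bound in equation 13 is therefore at least $0.75\|x_0\|$.

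Now take $v=-\kappa\mathbf 1_I$ with $I$ the set of aligned columns, and use $v=0$ if $|I|>2t$. When $|I|\le2t$, we have $(Rv)_i=-bu_iY_i/\mathbb EY_i$. By equation 14,
$$\mathbb E\,d_1(R,T)\le\big(\mathbb E(|y_1|-b)^2\big)^{1/2}+o(1)=\sqrt{1-2/\pi}\,\|x_0\|+o(1)\le0.65\|x_0\| .$$
Since $\|x_0\|\ge1/\sqrt2$, this proves P4 for a small enough absolute constant $c$. ∎
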